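# Causality in extremes of time series without time stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two heavy-tailed time series are recorded, but their time stamps are lost, so that only the two sorted samples remain. We show that one can still decide which series causes the other, and we determine exactly when. Let $\theta$ be the tail index, let the causal effect grow like $x^\gamma$, and let the unknown mechanisms have $m\ge2$ derivatives. Consistent causal discovery from the sorted samples is possible if and only if $\theta(1/\gamma-1)+1/m<1$. A single procedure succeeds in this whole region. It needs no knowledge of the parameters or of the delay, and it allows feedback and any finite number of hidden series whose noise is not heavier-tailed. It also covers linear autoregressions with coefficients of either sign. The procedure pairs up extremes that belong to the same event, and thus restores the lost alignment at the extremes.

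**Keywords:** Granger causality, causal tail coefficient, heavy tails, broken sample, synchronization, phase transition

## 1 Introduction

Causal discovery in time series relies on a clock shared by the series. Granger (1969) causality asks whether the past of one series predicts the future of another, and this cannot be checked unless the records are aligned. Alignment fails when records are dated by separate uncertain chronologies, when instruments drift, or when dates are removed for confidentiality. Even with a common clock, one usually has to guess the delay.

Bodik, Paluš and Pawlas (2024) proposed to read causality from extremes. Every extreme of the cause reappears in the effect, whereas the effect also has extremes of its own. They further suggested that extremes might serve to synchronize two series.

Our starting point is that their asymmetry does not depend on temporal precedence. Time is used only to tell which extreme belongs to which. We show that the magnitudes of the extremes can do this job alone. In heavy-tailed autoregressions with tail index $\theta$, causal effects of order $x^\gamma$ and mechanisms of smoothness $m\in\{2,3,\dots,\infty\}$, causality can be decided consistently from the two sorted samples if and only if

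$$\theta\Big(\frac1\gamma-1\Big)+\frac1m<1. \tag{1}$$

Linear effects always satisfy (1). For infinitely smooth mechanisms the condition reads $\gamma>\theta/(1+\theta)$. Since our procedure sees only sorted samples, it is unaffected by any relabelling of time in either record.

The rest of this section reviews earlier work and explains the idea. Section 2 defines the models and the estimator and states the main results. Section 3 treats common causes, synchronization, recording errors and computation. Appendix A contains auxiliary propositions, and Appendix B the proofs of the theorems.

### 1.1 Existing work on the causal tail coefficient and on broken samples

Gnecco et al. (2021) introduced the causal tail coefficient for linear structural causal models. Its time series version (Bodik et al., 2024) is

$$\Gamma^{time}_{\mathbf X\to\mathbf Y}(p)=\lim_{v\to1^-}\mathbb E\big[\max\{F_Y(Y_0),\dots,F_Y(Y_p)\}\mid F_X(X_0)>v\big].$$

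In heavy-tailed autoregressions with non-negative mechanisms, and for a large enough delay $p$, it equals one exactly when $\mathbf X$ causes $\mathbf Y$.

Later work treats adjustment for confounders (Pasche et al., 2023; Bodik and Pasche, 2024), homogeneous mechanisms (Routh and Bai, 2026), unequal tails (Leimenstoll and Schienle, 2026) and limit distributions (Bücher and Krali, 2026). All of it needs paired observations. So does the time-free method of Zanin (2016), while event synchronization (Quian Quiroga et al., 2002) needs the times of the events.

Detecting dependence after the pairing has been lost is the *broken sample problem* (DeGroot et al., 1971). For iid pairs with a **known** joint law, consistent detection is possible exactly when the $\chi^2$-information is infinite or the maximal correlation is one. Necessity is due to Bai and Hsing (2005), and sufficiency to Jiao et al. (2025). In particular, if $\mathbf X$ is Gaussian white noise and $Y_t=aX_{t-1}+\varepsilon_t$ with Gaussian errors, even dependence cannot be detected consistently from the sorted samples.

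Gong et al. (2026) study detection of an unknown linear relation between Gaussian samples. Unlinked regression (Rigollet and Weed, 2019; Balabdaoui et al., 2021) estimates a monotone link whose existence and direction are assumed.

Here the law is unknown and nonparametric, the data are serially dependent and confounded, and the target is the causal direction. To our knowledge, neither the positive result nor the boundary (1) has appeared before.

Several ingredients are borrowed. That rare values identify records is familiar from de-anonymization (Narayanan and Shmatikov, 2008). Chance coincidences along smooth curves are bounded by counting curves, as in Arias-Castro et al. (2005). The impossibility proof uses the cycle expansion of Bai and Hsing (2005) and a moment argument of Khas'minskii (1959).

### 1.2 Motivating example and the main idea

Let $Y_t=g(X_{t-5})+\varepsilon_t$, where $X_t$ and $\varepsilon_t$ are iid Pareto with tail index $\theta$, and $g(x)$ is an unknown function of order $x^\gamma$.

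About $nu^{-\theta}$ of the values $X_1,\dots,X_n$ fall in $[u,2u)$. Each such value $x$ has a partner $g(x)+O_P(1)$ in the second sample. Near $u^\gamma$, the values of the second sample are spaced about $u^{\gamma(1+\theta)}/n$ apart. If this spacing is large, a value within distance $O(1)$ of $g(x)$ is unlikely to be there by chance.

We must also search for $g$. Describing an $m$-times differentiable function of size $u^\gamma$ to unit accuracy takes about $u^{\gamma/m}$ parameters, and the coincidences have to outnumber them. A useful level $u$ therefore satisfies

$$u^{\theta+\gamma/m}\ll n\ll u^{\gamma(1+\theta)} .$$

Such levels exist precisely under (1). At such a level almost every extreme of the cause has a partner. In the opposite direction, a positive fraction of the extremes has none.

### 1.3 Preliminaries and notation

Bold letters denote processes indexed by $\mathbb Z$, and stationarity means strict stationarity. The *sorted samples* are the order statistics of $X_1,\dots,X_n$ and, separately, those of $Y_1,\dots,Y_n$. "With high probability" means with probability tending to one as $n\to\infty$. We write $a_\pm=\max(\pm a,0)$ and $1/\infty=0$.

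Let $\gamma\in(0,1]$ and $m\in\{2,3,\dots,\infty\}$. The class $\mathcal C^m_\gamma$ consists of the measurable, locally bounded functions $f:[0,\infty)\to[0,\infty)$ that are $C^m$ near infinity and satisfy

$$\lim_{x\to\infty}x^{1-\gamma}f'(x)\in(0,\infty),\qquad f^{(i)}(x)=O(x^{\gamma-i})\quad\text{for all integers }2\le i\le m .$$

We call $\gamma$ the *exponent* of $f$. No continuity or monotonicity is required on bounded sets. For example, $x^{3/4}\mathbb 1(x>50)$ belongs to $\mathcal C^\infty_{3/4}$.

## 2 The causal matching coefficient

### 2.1 Models

Let $\mathbf V=(\mathbf V^1,\dots,\mathbf V^d)$ be a stationary solution of

$$V^i_t=\sum_{j=1}^d\sum_{l=1}^q f_{ijl}(V^j_{t-l})+\varepsilon^i_t . \tag{2}$$

The observed series are $\mathbf X=\mathbf V^1$ and $\mathbf Y=\mathbf V^2$. The others are hidden, and $d$ and $q$ are unknown.

Draw an edge $j\to i$ for each $f_{ijl}$ that is not identically zero. Let $\mathrm{An}$ be the set consisting of $2$ and all $j$ with a directed path to $2$. We say that $\mathbf X$ *causes* $\mathbf Y$ if $1\in\mathrm{An}$. For $d=2$ this is Granger causality as used by Bodik et al. (2024).

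We always assume the following about the shocks $\varepsilon^j_t$.

- They are independent, and identically distributed in $t$.
- The tail $\bar F(z)=\mathbb P(\varepsilon^1_0>z)$ is regularly varying with index $-\theta<0$, and $\mathbb P(\pm\varepsilon_0^j>z)/\bar F(z)\to c_j^\pm\in[0,\infty)$ for each $j$.
- Outside a compact set, each $\varepsilon_0^j$ has a density bounded by $C\bar F(|z|)/|z|$.

The density bound holds for the Pareto, Student, Cauchy and Fréchet laws. It excludes laws concentrated on a sparse set, for which unrelated extremes would coincide.

**Definition 1 (Heavy-tailed VAR model).** In the *hVAR model*, the $f_{ijl}$ are linear with real coefficients, and the autoregression is stable. For each $j\in\mathrm{An}$, at least one shock of series $j$ has a nonzero coefficient in the moving average representation of $Y_0$. We set $m=\infty$ and give every edge the exponent $1$.

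The requirement on the coefficients only excludes exact cancellation at all lags. It is automatic for non-negative coefficients. It is also automatic for $d=2$, by the formula for the inverse of a $2\times2$ matrix.

**Definition 2 (Heavy-tailed NAAR model).** In the *hNAAR model* (nonlinear additive autoregression) of smoothness $m$, the shocks and the series are non-negative. Each $f_{ijl}$ is zero or belongs to $\mathcal C^m_{\gamma_{ijl}}$ for some $\gamma_{ijl}\in(0,1]$. The matrix with entries $\sum_l\lim_{x\to\infty}f'_{ijl}(x)$ has spectral radius less than one.

The exponent of a path is the product of the exponents of its edges. For $j\in\mathrm{An}$, let $\gamma_j$ be the largest exponent of a path from $j$ to $2$, with $\gamma_2=1$. Put $\gamma_j=0$ for $j\notin\mathrm{An}$. If $\mathbf X$ causes $\mathbf Y$, we say that it does so *with exponent* $\gamma_1$.

For a finite set $\mathcal A$ of shock indices $(j,\tau)$, let $\mathbf V^{\mathcal A}$ solve (2) with all other shocks set to zero, with each $f_{ijl}(0)$ reset to zero, and with zero values in the remote past. The *response* $R^{ij}_s(z)$ is the $i$th component of $V_s^{\{(j,0)\}}$ when $\varepsilon_0^j=z$. Put

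$$a_{j,s}=\lim_{z\to\infty}\frac{R^{1j}_s(z)}z,\qquad w_{j,s}=c_j^+(a_{j,s})_+^\theta+c_j^-(a_{j,s})_-^\theta,\qquad w_j=\sum_{s\ge0}w_{j,s},\qquad w=\sum_jw_j .$$

The limits exist and the sums are finite by Propositions 1 and 2.

**Definition 3.** The *causal matching coefficient* is

$$\Lambda_{\mathbf X\to\mathbf Y}=\frac1w\sum_{j\in\mathrm{An}}w_j .$$

It is the share of the extremes of $\mathbf X$ that are produced by shocks which also reach $\mathbf Y$. We have $w_1\ge w_{1,0}=1$, and every $j\ne1$ with $w_j>0$ has a path to $1$. Hence

$$\Lambda_{\mathbf X\to\mathbf Y}=1\iff\mathbf X\text{ causes }\mathbf Y. \tag{3}$$

### 2.2 Non-parametric estimator

Put $\ell=\lceil\log n\rceil$. A *level* is a power of two $u\ge\ell$. The *extremes at level* $u$ are the elements of

$$I_u=\{1\le t\le n:\ u\le X_t<2u\}.$$

The level is *admissible* if $k(u)=|I_u|\ge\ell^{10}$. For an admissible level, cut $[u,2u)$ into $M=\lfloor k(u)/\ell^5\rfloor$ pieces of equal length, and parametrize each piece affinely by $[0,1)$.

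- A *tube* is a pair $(P,\eta)$, where $\eta\in[\ell,u^2]$ is an integer. On each piece, $P$ is a polynomial in the local parameter, of degree at most $\ell$, with integer coefficients in $[-u^2,u^2]$.
- The tube *links* $t\in I_u$ to $t'\in\{1,\dots,n\}$ if $|P(\lfloor X_t\rfloor)-Y_{t'}|\le\eta$.
- The tube is *thin* if at most $u/\ell^2$ integers $x\in[u,2u)$ satisfy $\min_{t'}|P(x)-Y_{t'}|\le2\eta$.

A thin tube would rarely link a value placed at random in $[u,2u)$. A *matching* is a family of at most $\ell$ thin tubes at one admissible level.

**Definition 4.** The estimator is

$$\hat\Lambda_{\mathbf X\to\mathbf Y}=\max\ \frac{\#\{t\in I_u:\ t\text{ is linked by a tube of the matching}\}}{k(u)},$$

where the maximum runs over all admissible levels $u$ and all matchings at level $u$. It is zero if no level is admissible.

The estimator is a function of the sorted samples and has no model-dependent tuning parameter.

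### 2.3 Causal direction

The first two theorems show that the estimator separates causation from its absence.

**Theorem 1.** *There is a sequence $\delta_n\to0$, the same for all models, with the following property. In an hVAR or hNAAR model, let $\mathbf X$ cause $\mathbf Y$ with an exponent $\gamma$ that satisfies (1). Then $\mathbb P(\hat\Lambda_{\mathbf X\to\mathbf Y}>1-\delta_n)\to1$.*

**Theorem 2.** *In every hVAR or hNAAR model, $\hat\Lambda_{\mathbf X\to\mathbf Y}\le\Lambda_{\mathbf X\to\mathbf Y}+o_P(1)$. In particular, if $\mathbf X$ does not cause $\mathbf Y$, then $\mathbb P(\hat\Lambda_{\mathbf X\to\mathbf Y}>1-\delta_n)\to0$.*

The third theorem shows that no procedure can go beyond (1), even without hidden series. Let $\mathbb P_0$ be the model in which $\mathbf X$ and $\mathbf Y$ are independent iid sequences with density

$$p(x)=\theta(1+x)^{-1-\theta}\,\mathbb 1(x\ge0).$$

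A superscript $(n)$ denotes the law of the sorted samples.

**Theorem 3.** *Suppose that (1) fails, and let $\delta>0$. There are a probability measure $\pi$ on $\mathcal C^m_\gamma$ and hNAAR models $\mathbb P_g$ of the form*

$$X_t=\varepsilon^1_t,\qquad Y_t=g(X_{t-1})+\varepsilon_t^2,$$

*in which both noise tails are asymptotic to $z^{-\theta}$, such that*

$$\chi^2\Big(\int\mathbb P_g^{(n)}\,\pi(dg)\ \Big\|\ \mathbb P_0^{(n)}\Big)\le\delta\qquad\text{for every }n .$$

The law of $\varepsilon^2_t$ depends on $g$, and $\pi$ does not depend on $n$. Since $\mathbb P_0$ is symmetric in the two series, the same bound holds with their roles exchanged. The two mixtures have opposite causal directions, and their total variation distance is at most $\sqrt\delta$ at every sample size.

Call a decision rule *consistent* on a class of models if, in each model of the class, it decides correctly with high probability whether $\mathbf X$ causes $\mathbf Y$.

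**Consequence 1.** *Let $\theta>0$, $\gamma\in(0,1]$ and $m\in\{2,3,\dots,\infty\}$. Consider the hNAAR models with tail index $\theta$ and smoothness $m$ in which $\mathbf X$ either does not cause $\mathbf Y$ or causes it with exponent at least $\gamma$. A consistent rule based on the sorted samples exists if and only if (1) holds. In that case the rule $\hat\Lambda_{\mathbf X\to\mathbf Y}>1-\delta_n$ is consistent. The same rule is consistent on all hVAR models.*

Appendix B proves these four statements.

The boundary (1) differs from the boundary for a known law. When $\gamma\ge\theta/(1+\theta)$, each $\mathbb P_g$ in Theorem 3 has infinite $\chi^2$-information (see the remark after Proposition 6). By Jiao et al. (2025), it could then be distinguished from $\mathbb P_0$ if $g$ were specified in advance. In the range

$$\frac\theta{1+\theta}\le\gamma\le\frac{\theta}{1+\theta-1/m},$$

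the obstacle is therefore the unknown mechanism.

## 3 Properties and extensions

### 3.1 Common cause and real-valued coefficients

The estimator also recovers values of the coefficient below one.

**Theorem 4.** *In an hVAR or hNAAR model, suppose that $\gamma_j$ satisfies (1) for every $j\in\mathrm{An}$ with $w_j>0$. This always holds in the hVAR model. Then $\hat\Lambda_{\mathbf X\to\mathbf Y}\to\Lambda_{\mathbf X\to\mathbf Y}$ in probability.*

The proof is in Appendix B. In an hVAR model with non-negative coefficients and all $c_j^+>0$, the sorted samples thus determine which of the following cases holds.

| $\Lambda_{\mathbf X\to\mathbf Y}$ | $\Lambda_{\mathbf Y\to\mathbf X}$ | Relation |
|---|---|---|
| $1$ | $1$ | feedback |
| $1$ | in $(0,1)$ | $\mathbf X$ causes $\mathbf Y$, and not conversely |
| in $(0,1)$ | $1$ | $\mathbf Y$ causes $\mathbf X$, and not conversely |
| in $(0,1)$ | in $(0,1)$ | hidden common cause only |
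| $0$ | $0$ | independence |

**Example 1.** Model 4 of Bodik et al. (2024) has a hidden confounder and an effect that acts only in the tail:

$$\begin{aligned}Z_t&=\tfrac12Z_{t-1}+\varepsilon^Z_t,\\ X_t&=\tfrac12X_{t-1}+\tfrac12Z_{t-2}+\varepsilon_t^X,\\ Y_t&=\tfrac12Y_{t-1}+\tfrac12Z_{t-1}+X_{t-3}^{3/4}\,\mathbb 1(X_{t-3}>50)+\varepsilon_t^Y.\end{aligned}$$

Here $\varepsilon^X_t$, $\varepsilon^Y_t$ and $2\varepsilon^Z_t$ are standard Pareto, and the left side of (1) equals $1/3$. The shocks of $\mathbf Y$, $\mathbf Z$ and $\mathbf X$ have weights $2$, $1$ and $0$ in the extremes of $\mathbf Y$. Hence $\hat\Lambda_{\mathbf X\to\mathbf Y}\to1$ and $\hat\Lambda_{\mathbf Y\to\mathbf X}\to1/3$.

The opening example of that paper has a square-root effect and $\theta=1$. Its parameters lie exactly on the boundary of (1).

**Example 2.** Let $X_t=\frac12X_{t-1}+\varepsilon^X_t$ and $Y_t=X_{t-1}-\frac12X_{t-2}+\varepsilon_t^Y$, with identically distributed shocks. Bodik et al. (2024) exclude this model by their extremal causal condition, because an extreme that $\mathbf X$ inherits from its own past is not followed by an extreme of $\mathbf Y$. Such a value is still close to a fixed multiple of an earlier extreme of $\mathbf Y$, which suffices here. Theorem 4 gives the limits $1$ and $1/2$.

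### 3.2 Synchronization of extremes

The links found by the estimator join observations that were made at nearly the same time.

**Theorem 5.** *In every hVAR or hNAAR model,*

$$\max\ \frac{\#\{t\in I_u:\ t\text{ is linked to some }t'\text{ with }|t-t'|>3\ell^2\}}{k(u)}\ \overset{P}{\longrightarrow}\ 0,$$

*where the maximum runs over all admissible levels and all matchings.*

The proof is in Appendix B. Suppose that each record carries the readings of its own clock, and that nothing is known about how the clocks are related. Under the assumptions of Theorem 1, the optimal matching locates almost every extreme at its level on the clock of $\mathbf Y$. The error is $O(\log^2n)$ true time steps.

### 3.3 Recording errors and computation

**Recording errors.** The proofs of Theorems 1, 2, 4 and 5 use the observations only through inequality (5) below. They are unchanged if its additive constant is replaced by $C\sqrt\ell$. These theorems therefore hold under arbitrary recording errors of size $O(\sqrt{\log n})$, which covers rounding and Gaussian measurement noise.

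**Computation.** Suppose that (1) holds for a known finite $m$, for instance $m=2$ in the hVAR model. Proposition 5 uses only polynomials of degree less than $m$, so we may restrict the tubes to these.

At each level, choose $\ell$ thin tubes one after another, each linking as many new extremes as possible. For fixed $\eta$, one step is a knapsack problem with $(2u^2+1)^m$ options per piece and an integer budget below $u$. Dynamic programming solves it in time polynomial in $n$ and $u$. With high probability, all admissible levels satisfy $u\le n^{2/\theta}$.

If some $b$ thin tubes link a given fraction of the extremes, each greedy step reduces the shortfall from that fraction by a factor of at most $1-1/b$. Proposition 5 needs only $b=O(\log\ell)$ tubes, so the final shortfall is at most $e^{-\ell/b}=o(\delta_n)$. The same four theorems thus hold for a polynomial-time estimator.

## 4 Conclusion

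In heavy-tailed autoregressions, the magnitudes of the extremes can determine both the causal direction and the alignment of two records. Condition (1) says exactly when the direction can be recovered, including the boundary case.

The results are asymptotic. The powers of $\log n$ and the sequence $\delta_n$ were chosen for the proofs, and a practical method would need a different calibration. Theorem 3 concerns a complete loss of time order, so partial knowledge of the order may enlarge the feasible region. As in Bodik et al. (2024), hidden series with heavier tails are not covered.

## Appendix A Auxiliary propositions

In Propositions 1–5, the constants $C,c>0$ depend on the model and may change from line to line, and $n$ is large. If $m=\infty$, we replace it there by a finite value, chosen so that (1) still holds whenever it is assumed.

Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give $\bar F(\lambda x)\le2\lambda^{-\theta/2}\bar F(x)$ for $\lambda\ge1$ and large $x$. We also have $\bar F(x)=x^{-\theta+o(1)}$. For $\rho\in(0,1)$ and large $x$, it follows that

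$$\mathbb P\Big(\sum_j\sum_{s\ge0}\rho^s|\varepsilon^j_{-s}|>x\Big)\le C\bar F(x), \tag{4}$$

because the event forces $|\varepsilon^j_{-s}|>c\rho^{-s/2}x$ for some $(j,s)$.

**Proposition 1.** *There are $C_1$ and $\rho\in(0,1)$ such that $|R_s^{ij}(z)|\le C_1+C_1\rho^s|z|$ and, for every finite $\mathcal A$, almost surely*

$$|V^i_t-V_t^{\mathcal A,i}|\le C_1+C_1\sum_{(j,\tau)\notin\mathcal A,\ \tau\le t}\rho^{t-\tau}|\varepsilon_\tau^j| . \tag{5}$$

*Proof.* In the hVAR model this follows from the moving average representation.

In the hNAAR model, let $A_l$ be the matrix with entries $\lim f'_{ijl}+\kappa$. Take $\kappa>0$ so small that $\sum_lA_l$ has spectral radius less than one. The linear autoregression with the non-negative matrices $A_l$ is then stable. By local boundedness,

$$|f_{ijl}(x)-f_{ijl}(x')|\le(A_l)_{ij}|x-x'|+C\qquad(x,x'\ge0),$$

and resetting $f_{ijl}(0)$ changes only $C$. The vector $D_t$ of the left sides of (5) therefore satisfies, componentwise,

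$$D_t\le\sum_lA_lD_{t-l}+C+|\varepsilon'_t|,$$

where $\varepsilon'$ retains the shocks outside $\mathcal A$. Iterate this inequality $r$ times. For large $r$ the remainder is at most $C\rho^r\max_{0\le l\le q}\|V_{t-r-l}\|$, which tends to zero in probability by stationarity. This proves (5). The same iteration, comparing a response with the zero solution, gives the first bound. ∎

The next proposition controls constants that depend on the lag, which allows $\delta_n$ to be the same for all models. Say that $f\in\mathcal C^m_\gamma$ has *size at most* $H$ if $1/\gamma\le H$, if $f(x)\le H(1+x)^\gamma$ for all $x$, and if on $[H,\infty)$ the function is $C^m$ with

$$\min\{f(x),xf'(x)\}\ge x^\gamma/H,\qquad|f^{(i)}(x)|\le Hx^{\gamma-i}\quad(1\le i\le m).$$

Every $f\in\mathcal C_\gamma^m$ has finite size. When $\gamma=1$, we write $f^{-1}$ for the inverse near infinity, extended by zero.

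**Proposition 2.** *In the hNAAR model, $R_s^{ij}$ is zero if there is no walk from $j$ to $i$ with total lag $s$. Otherwise it lies in $\mathcal C^m_{\gamma'}$, where $\gamma'$ is the largest exponent of such a walk.*

*Moreover, there is a universal function $\Psi$ with the following property. Suppose that $d$, $q$, $m$ and the sizes of all nonzero $f_{ijl}$ are at most $H$. Then every nonzero response with lag at most $H^2$ has size at most $\Psi(H)$. So does $R\circ\tilde R^{-1}$ for any two such responses with $\tilde R$ of exponent one.*

*Proof.* A sum of functions with exponents $\gamma,\gamma'$ has exponent $\max(\gamma,\gamma')$, and their composition has exponent $\gamma\gamma'$. The inverse of a function of exponent one has exponent one. The derivative bounds follow from Faà di Bruno's formula.

In each operation, the size of the result is bounded in terms of $m$ and the sizes of the arguments. For a composition of functions of size at most $H$, note that the inner function is at least $H$ on $[H^{2H},\infty)$.

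Starting from the identity, recursion (2) builds the responses by sums and compositions. For lags at most $H^2$, the number of operations is bounded in terms of $H$. ∎

We fix some notation. Put $K=\log\log n$ and $L=\ell^2$. Choose integers $S_n\to\infty$ so slowly that $\Psi(S_n)\le K$ and $S_n\le\log K$ for large $n$, and set

$$\delta_n=1/S_n .$$

Note that $\rho^{-S_n}\le K^C$. By (4), with high probability

$$\sum_j\sum_{s>L}\rho^s|\varepsilon_{t-s}^j|\le1\qquad\text{for all }1\le t\le n . \tag{6}$$

The pathwise estimates below are made on this event.

Call the shock $(j,\tau)$ *isolated* if

$$\sum_{(j',\tau')\ne(j,\tau),\ |\tau'-\tau|\le L}\rho^{|\tau'-\tau|}\,|\varepsilon_{\tau'}^{j'}|\le\sqrt\ell .$$

This event is independent of $\varepsilon_\tau^j$, and by (4) it fails with probability at most $C\ell^{-\theta/4}$. For an isolated shock, (5) and (6) give

$$|V^i_{\tau+s}-R^{ij}_s(\varepsilon^j_\tau)|\le C\rho^{-s}\sqrt\ell\qquad(0\le s\le S_n,\ \ 1\le\tau+s\le n). \tag{7}$$

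Let $c_0=(1-\rho)/(3dC_1)$. An extreme $t\in I_u$ has *type* $(j,s)$, where $0\le s\le S_n$, if the shock $(j,t-s)$ is isolated and

$$c_0u\le|\varepsilon^j_{t-s}|\le Ku .$$

An extreme has at most one type, since $\rho^{S_n}c_0u>\sqrt\ell$.

Finally, put $N_u=(1-2^{-\theta})\,n\bar F(u)$, and let $\mathcal U_n$ be the set of levels with $N_u\ge\ell^9$. These levels satisfy $u\le n^{2/\theta}$, so there are $O(\ell)$ of them.

**Proposition 3.** *With high probability, all admissible levels lie in $\mathcal U_n$. Moreover, the following hold uniformly in $u\in\mathcal U_n$.*

*(a) With high probability, for all $S\le S_n$, at most $C(\rho^{\theta S/2}+K^{-\theta/3})N_u$ extremes have no type $(j,s)$ with $s\le S$.*

*(b) For fixed $(j,s)$, the number of extremes of type $(j,s)$ is $(w_{j,s}+o_P(1))N_u$.*

*(c) $k(u)=(w+o_P(1))N_u$.*

*Proof.* By (4), and (5) with $\mathcal A=\emptyset$, we have $\mathbb P(|V_0^i|\ge x)\le C\bar F(x)$ for large $x$. The expected number of $X_t$ at or above the smallest level outside $\mathcal U_n$ is thus at most $C\ell^9$. Markov's inequality gives the first claim.

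We use the following concentration bound. Take a stationary sequence of $O(n)$ events of probability at most $C\bar F(u)$, each determined by the shocks within $L$ steps of its index. The number that occur has variance at most $CLN_u$. It therefore deviates from its mean by more than $N_u/\ell$ with probability at most $C\ell^{-5}$. We apply this to $O(S_n)$ sequences at each of $O(\ell)$ levels, so the bounds hold simultaneously with high probability.

(a) Let $t\in I_u$. By (5) and (6), either

$$C_1\sum_j\sum_{S<s\le L}\rho^s|\varepsilon^j_{t-s}|\ge u/3,$$

or $|\varepsilon_{t-s}^j|\ge c_0u$ for some $j$ and some $s\le S$. By (4) and Potter's bounds, the first event has probability at most $C\rho^{\theta S/2}\bar F(u)$.

In the second case $t$ has type $(j,s)$, unless the shock is not isolated or exceeds $Ku$ in absolute value. A given shock is at least $c_0u$ in absolute value and has one of these defects with probability at most $C(\ell^{-\theta/4}+K^{-\theta/2})\bar F(u)$. Each such shock affects at most $S+1\le1+\log K$ values of $t$. The concentration bound gives (a).

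(b) By (7), the count lies between the two numbers of isolated shocks $(j,t-s)$, $1\le t\le n$, that satisfy $c_0u\le|\varepsilon^j_{t-s}|\le Ku$ and

$$R_s^{1j}(\varepsilon^j_{t-s})\in[u\pm C\sqrt\ell,\ 2u\mp C\sqrt\ell).$$

Here $C$ may depend on $s$. We have $\sqrt\ell=o(u)$, $c_0|a_{j,s}|\le1/3$ and $R^{1j}_s(z)=a_{j,s}z+o(|z|)$. By regular variation, both events have probability $(w_{j,s}+o(1))(1-2^{-\theta})\bar F(u)$. This includes the case $a_{j,s}=0$, where they force $|\varepsilon^j_{t-s}|/u\to\infty$. The concentration bound gives (b).

(c) Combine (a) and (b) for fixed $S$, and let $S\to\infty$. ∎

Let $\tilde Y_t$ be the second component of $V_t^{\mathcal A}$, where $\mathcal A$ contains all shocks at times $t-L,\dots,t$. It depends only on those of these shocks that have $j\in\mathrm{An}$. By (5) and (6), $|Y_t-\tilde Y_t|\le\ell/2$ for $1\le t\le n$.

**Proposition 4 (Chance links).** *Let $\mathcal J$ be a set of shock indices and let $\mathcal T\subseteq\{1,\dots,n\}$. Suppose that the variables $\tilde Y_{t'}$, $t'\in\mathcal T$, do not depend on the shocks in $\mathcal J$. Fix $(j,s)$ and $\delta>0$.*

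*With high probability, uniformly in $\mathcal J$ and $\mathcal T$, the following holds at every admissible level $u$. No matching links to $\mathcal T$ more than $\delta N_u$ extremes $t$ of type $(j,s)$ with $(j,t-s)\in\mathcal J$.*

*Proof.* If $a_{j,s}=0$, use Proposition 3(b). Assume $a_{j,s}\ne0$, and allow constants to depend on $s$. For a tube at level $u$, put

$$T(P,\eta)=\{x\in[u,2u)\cap\mathbb Z:\ |P(x)-\tilde Y_{t'}|\le3\eta/2\text{ for some }t'\in\mathcal T\}.$$

Recall that $\eta\ge\ell$. If the tube is thin, then $|T(P,\eta)|\le u/\ell^2$. If it links $t$ to $\mathcal T$, then $\lfloor X_t\rfloor\in T(P,\eta)$.

For $u\in\mathcal U_n$, consider all tubes with at most $(w+1)N_u/\ell^5$ pieces and with $|T(P,\eta)|\le u/\ell^2$. By Proposition 3, with high probability these include all thin tubes. Let $\mathfrak T_u$ be the collection of unions of at most $\ell$ of the corresponding sets. Each member has at most $u/\ell$ elements. Since $\log u=O(\ell)$,

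$$\log|\mathfrak T_u|\le C\,\ell\cdot\frac{N_u}{\ell^5}\,(\ell+1)\log(2u^2+1)\le\frac{CN_u}{\ell^2}.$$

Condition on the shocks outside $\mathcal J$. This fixes $\mathfrak T_u$ and leaves the law of the shocks in $\mathcal J$ unchanged. Let $T\in\mathfrak T_u$. By (7), an extreme of type $(j,s)$ with $\lfloor X_t\rfloor\in T$ requires

$$\varepsilon^j_{t-s}\in\{z:\ |z|\ge c_0u,\ \operatorname{dist}(R_s^{1j}(z),T)\le C\sqrt\ell\}.$$

On this range $R_s^{1j}$ is monotone, with derivative at least $|a_{j,s}|/2$ in absolute value. The set thus has Lebesgue measure at most $Cu/\sqrt\ell$. By the density bound, its probability is at most $C\bar F(u)/\sqrt\ell$.

The number of relevant shocks that fall in this set is binomial with mean at most $CN_u/\sqrt\ell$. It exceeds $\delta N_u$ with probability at most

$$\Big(\frac{eC}{\delta\sqrt\ell}\Big)^{\delta N_u}\le e^{-\delta N_u}.$$

A union bound over $T\in\mathfrak T_u$ and $u\in\mathcal U_n$ completes the proof. ∎

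**Proposition 5 (True links).** *Let $\gamma$ satisfy (1). There is a deterministic level $u\in\mathcal U_n$ for which the following hold with high probability.*

*(a) The level is admissible, and every type $(j,s)$ that occurs at it has $a_{j,s}\ne0$.*

*(b) A matching with at most $d(S_n+1)$ tubes links all but at most $2S_n$ of the extremes whose type $(j,s)$ has $\gamma_j\ge\gamma$.*

*Proof.* By (1) we can choose $\beta$ with

$$\theta+\gamma/m<\beta<\gamma(1+\theta).$$

Let $u$ be the power of two in $[n^{1/\beta},2n^{1/\beta})$. Then $N_u=u^{\beta-\theta+o(1)}$. By Proposition 3(c), with high probability $u$ is admissible and $M\ge u^{\gamma/m}$.

(a) If type $(j,s)$ occurs, then (7) gives $R_s^{1j}(z)\ge u/2$ for some $|z|\le Ku$. In the hVAR model this implies $|a_{j,s}|\ge1/(2K)$.

In the hNAAR model, apply Proposition 2 with $H=S_n$. A response whose exponent is below one is bounded by $K(1+z)^{\gamma_*}$, where $\gamma_*$ is the largest edge exponent below one. This is $o(u)$ for $z\le Ku$. Hence $R_s^{1j}$ has exponent one, and $a_{j,s}\ne0$.

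(b) For each $j\in\mathrm{An}$, fix a lag $s_j$ such that $R^{2j}_{s_j}$ is nonzero with exponent $\gamma_j$. In the hNAAR model we can take $s_j\le dq$, because deleting a cycle does not lower the exponent of a walk.

Consider an occurring type $(j,s)$ with $\gamma'=\gamma_j\ge\gamma$, and put

$$G=R^{2j}_{s_j}\circ(R_s^{1j})^{-1}.$$

On $[u/2,3u]$ the function $G$ is monotone, and

$$\min\{|G|,\,u|G'|\}\ge K^{-C}u^{\gamma'},\qquad|G^{(i)}|\le K^Cu^{\gamma'-i}\quad(0\le i\le m). \tag{8}$$

This follows from Proposition 2 in the hNAAR model, and from $1/(2K)\le|a_{j,s}|\le C_1$ in the hVAR model.

Let $t$ have type $(j,s)$, and put $t'=t-s+s_j$. Then $1\le t'\le n$ unless $t\le S_n$ or $t>n-S_n$. Apart from these $2S_n$ exceptions, (7) and (8) give

$$|Y_{t'}-G(\lfloor X_t\rfloor)|\le K^C\sqrt\ell .$$

On each piece, let $P$ be the Taylor polynomial of $G$ of degree $m-1$ in the local parameter, with its coefficients rounded to integers. By (8), the coefficients are at most $u^2$ in absolute value, and

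$$|P-G|\le K^Cu^{\gamma'}M^{-m}+m\le K^Cu^{\gamma'-\gamma}.$$

With $\eta=\lceil\ell u^{\gamma'-\gamma}\rceil$, the tube $(P,\eta)$ therefore links $t$ to $t'$.

It remains to show that the tube is thin. If $|P(x)-Y_\tau|\le2\eta$, then $|G(x)-Y_\tau|\le3\eta$, and (8) gives $|Y_\tau|\ge u^\gamma/\ell$. By Markov's inequality, with high probability the number of $\tau\le n$ with $|Y_\tau|\ge u^\gamma/\ell$ is at most

$$\ell\,n\bar F(u^\gamma/\ell)=u^{\beta-\gamma\theta+o(1)}.$$

This event does not depend on the type. By (8), each such $\tau$ accounts for at most $K^C\eta u^{1-\gamma'}+1=u^{1-\gamma+o(1)}$ integers $x$. The total is at most

$$u^{1+\beta-\gamma(1+\theta)+o(1)}\le u/\ell^2 .$$

Taking one tube for each type proves (b). ∎

The last two propositions prepare the proof of Theorem 3. Assume from now on that (1) fails. Then $\gamma<1$, and

$$\alpha:=\gamma(1+\theta)-\theta\le\gamma/m .$$

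Let $\omega(y)=(1+|y|)^{-1-\theta}$. Splitting the convolution integral according to which argument is at least $|y|/2$ in absolute value shows that $\omega*\omega\le C\omega$.

Let $\mathcal G(x_0)$ be the set of functions $g$ that vanish on $[0,x_0)$ and are $C^1$ on $[x_0,\infty)$, where both $g(x)/x^\gamma$ and $g'(x)/(\gamma x^{\gamma-1})$ lie in $[1/2,2]$. Put $\xi=x_0^{-\theta(1-\gamma)}$. Constants below do not depend on $x_0$, on $n$, or on the functions in $\mathcal G(x_0)$.

**Proposition 6.** *Let $x_0$ be large. For each $g\in\mathcal G(x_0)$ there is a density $p_g\le2p$, with tail asymptotic to $z^{-\theta}$, such that $Y=g(X)+\varepsilon$ has density $p$ when $X\sim p$ and $\varepsilon\sim p_g$ are independent.*

*Let $\mathcal L_g$ be the likelihood ratio of the sorted samples of $n$ iid copies of $(X,Y)$, relative to independent samples from $p$. Then, for all $n$ and all $g,h\in\mathcal G(x_0)$,*

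$$\mathbb E_0[\mathcal L_g\mathcal L_h]\le\exp\{C_2\,\xi+C_2\,\Omega(g,h)\},\qquad\Omega(g,h)=\int_{x_0}^\infty x^{\alpha-1}\,\omega\big(g(x)-h(x)\big)\,dx .$$

*Proof. Step 1: the noise law.* The law of $g(X)$ has an atom of mass $1-p_0$ at zero, where $p_0\le\xi$. Its remaining part has a density $\psi$. At $y=g(x)$,

$$\psi(y)=p(x)/g'(x)\le Cx^{-\theta-\gamma}\le C\xi\,\omega(y).$$

Hence $p*\psi\le C\xi p$. For small $\xi$, the series

$$p_g=\sum_{i\ge0}(-1)^i(1-p_0)^{-i-1}\,p*\psi^{*i}$$

converges, and it satisfies $|p_g-p|\le C_0\xi p$ and $(1-p_0)p_g+p_g*\psi=p$. Thus $p_g$ is non-negative, it integrates to one, and $Y\sim p$.

For $0<\kappa<1$ we have

$$\mathbb P(\varepsilon>z)\le\mathbb P(Y>z)\le\mathbb P(\varepsilon>(1-\kappa)z)+\mathbb P(g(X)>\kappa z).$$

The last term is $o(z^{-\theta})$. Letting $\kappa\to0$ gives $\mathbb P(\varepsilon>z)\sim z^{-\theta}$.

*Step 2: expansion in cycles.* Put $\lambda_g(x,y)=p_g(y-g(x))/p(y)$. Then $\mathcal L_g$ is the average of $\prod_i\lambda_g(x_i,y_{\sigma(i)})$ over all permutations $\sigma$. Define

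$$\Phi(x,x')=\int\lambda_g(x,y)\lambda_h(x',y)\,p(y)\,dy,\qquad\Phi_r=\int\prod_{i=1}^r\Phi(x_i,x_{i+1})\,p(x_i)\,dx_i,$$

with $x_{r+1}=x_1$. Integrating out the $y_i$ shows that $\mathbb E_0[\mathcal L_g\mathcal L_h]$ is the average, over all permutations, of the product of $\Phi_r$ over their cycle lengths $r$. By the cycle index formula, this is the coefficient of $z^n$ in $\exp(\sum_r\Phi_rz^r/r)$.

The coefficient is increasing in each $\Phi_r$, and $\exp(\sum_rz^r/r)=1/(1-z)$. Therefore, if $\Phi_r\le1+Q_r$ with $Q_r\ge0$, then

$$\mathbb E_0[\mathcal L_g\mathcal L_h]\le\exp\Big(\sum_{r\ge1}Q_r/r\Big). \tag{9}$$

*Step 3: removing the constant part.* For $a,b\ge0$, let

$$J(a,b)=\int_0^\infty\frac{p(y-a)\,p(y-b)}{p(y)}\,dy .$$

The value $\Phi(x,x')$ lies between $(1-C_0\xi)^2$ and $(1+C_0\xi)^2$ times $J(g(x),h(x'))$. The function $J$ has three properties:

- $J(0,b)=1$.
- $J\ge1$. Indeed, for $y\ge a\ge b$ we have $p(y-b)\ge p(y)$, and $J$ is symmetric.
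- $J(a,b)\le C+C\,\omega(a-b)/\omega(a)$. This follows from $1/\omega(y)\le C/\omega(y-a)+C/\omega(a)$.

Hence $Q=\Phi-(1-C_0\xi)^2$ is non-negative. Its integral against $p$ in either variable is the constant $\varsigma=1-(1-C_0\xi)^2$, because that of $\Phi$ is one.

Define $Q_r$ from $Q$ as $\Phi_r$ is defined from $\Phi$. Expanding $\Phi=(1-\varsigma)+Q$ around the cycle gives $\Phi_r=1-\varsigma^r+Q_r\le1+Q_r$. The properties of $J$ also give

$$p(x)\,Q(x,x')\le\nu(x)+\mu(x)\,\omega\big(g(x)-h(x')\big), \tag{10}$$

where

$$\nu(x)=C\big(\xi+\mathbb 1(x\ge x_0)\big)p(x),\qquad\mu(x)=Cx^{\alpha-1}\,\mathbb 1(x\ge x_0).$$

On $[x_0,\infty)$ we have $\mu/g'\le Cx^{\alpha-\gamma}\le C\xi$, and likewise for $h$. So for some $\xi'=C\xi\le1/4$ and all $a\in\mathbb R$,

$$\int\nu\le\xi',\qquad\int\mu(x)\,\omega(g(x)-a)\,dx\le\xi',\qquad\int\mu(x)\,\omega(a-h(x))\,dx\le\xi' . \tag{11}$$

*Step 4: cutting the cycles.* Insert (10) in $Q_r$ and expand into $2^r$ terms. Suppose that the $i$th factor of a term is $\nu(x_i)$. Then $x_{i+1}$ occurs only in its own factor. Integrating $x_{i+1},x_{i+2},\dots,x_i$ in cyclic order and using (11) bounds the term by $(\xi')^r$.

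The only other term is

$$\int\prod_{i=1}^r\mu(x_i)\,\omega\big(g(x_i)-h(x_{i+1})\big)\,dx_i .$$

Let $x_i$ be the smallest coordinate, and put $D=g(x_i)-h(x_i)$. Since $g$ and $h$ are increasing on $[x_0,\infty)$,

$$g(x_{i-1})-h(x_i)\ \ge\ D\ \ge\ g(x_i)-h(x_{i+1}).$$

One of the two outer differences thus has absolute value at least $|D|$, and its $\omega$-factor is at most $\omega(D)$.

There are $2r$ choices of the index $i$ and of this factor. For each choice, replace the factor by $\omega(D)$ and drop the restriction on the domain. The cycle becomes a path with $x_i$ at one end. Integrate from the other end using (11), and integrate $x_i$ last. Altogether,

$$Q_r\le(2\xi')^r+2r(\xi')^{r-1}\,C\,\Omega(g,h).$$

Substitution in (9) finishes the proof. ∎

*Remark.* For $h=g$, the quantity $\Phi_1-1$ is the $\chi^2$-information of $(X,Y)$. Since $J(a,a)\ge c/p(a)$, we have $\Phi_1\ge c\int_{x_0}^\infty x^{\alpha-1}dx$. This is infinite when $\gamma\ge\theta/(1+\theta)$.

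**Proposition 7.** *For every $\kappa>0$ and all large integers $t_0$, there is a probability measure $\pi$ on $\mathcal C_\gamma^m\cap\mathcal G(e^{t_0})$ such that independent $g,h\sim\pi$ satisfy*

$$\mathbb E\,\Omega(g,h)^r\le r!\,\kappa^r\qquad\text{for all }r\ge1 .$$

*Proof.* Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals one on $[0,1]$ and has support $[-1,2]$. Let $B\ge1$. For each integer $b\ge t_0$, let $D_b$ be the smallest power of two that is at least $B\max(e^{\alpha b},b^4)$. With independent $\zeta_{b,j,i}$ uniform on $[-1,1]$, define

$$U(t)=\sum_{b\ge t_0}\ \sum_{j\ge0:\ 2^j\le D_b}(2^{-j}D_b)^{3/2}\sum_{i=0}^{2^j-1}\zeta_{b,j,i}\ \varphi\big(2^j(t-b)-i\big).$$

Let $\pi$ be the law of $g(x)=(x^\gamma+U(\log x))\,\mathbb 1(x\ge e^{t_0})$.

*Regularity.* At any $t$, only a bounded number of $b$ contribute, and for each $(b,j)$ only a bounded number of $i$. Consecutive $D_b$ are comparable. Summing a geometric series in $j$ gives

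$$|U^{(k)}(t)|\le C_k\,D_{\lfloor t\rfloor}^{\max(k,\,3/2)}\qquad(t\ge t_0,\ k\ge0).$$

Since $\alpha\le\gamma/m\le\gamma/2$, this bound is $o(e^{\gamma t})$ for $k=0,1$, and $O(e^{\gamma t})$ for every integer $k\le m$. Hence $g\in\mathcal C^m_\gamma$ always. Also $g\in\mathcal G(e^{t_0})$ always, once $t_0$ is large in terms of $B$.

*Moments.* Let $\Delta$ be the difference of two independent copies of $U$. The substitution $t=\log x$ gives

$$\Omega(g,h)=\int_{t_0}^\infty Z(t)\,dt,\qquad Z(t)=e^{\alpha t}\,\omega(\Delta(t)).$$

Let $\mathcal F_s$ be generated by the coefficients, in both copies, of the bumps whose support has left endpoint at most $s$. Then $Z(s)$ is $\mathcal F_s$-measurable.

Let $t>s\ge t_0$ and $b=\lfloor t\rfloor$, and suppose that $t-s\ge2/D_b$. Take the smallest $j\ge0$ with $2^{1-j}\le t-s$. Then $2^j\le D_b$ and $2^{-j}\ge\min(t-s,1)/4$.

The bump with $i=\lfloor2^j(t-b)\rfloor$ equals one at $t$, and its support lies strictly to the right of $s$. Its coefficient in the first copy is therefore independent of $\mathcal F_s$. Integrating over this coefficient alone gives

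$$\mathbb E[\omega(\Delta(t))\mid\mathcal F_s]\le\tfrac12\|\omega\|_1\,(2^{-j}D_b)^{-3/2}.$$

Together with $\omega\le1$ and $e^{\alpha t}\le CD_b/B$, this yields, for all $t>s$,

$$\mathbb E[Z(t)\mid\mathcal F_s]\le\frac{CD_b}B\,\min\Big\{1,\ \big(D_b\min(t-s,1)\big)^{-3/2}\Big\},$$

where $C$ does not depend on $B$ or $t_0$.

On $(s,s+1)$ the index $b$ takes at most two values, so the integral over this interval is at most $C/B$. The integral over $(s+1,\infty)$ is at most $(C/B)\sum_bD_b^{-1/2}\le C/B$, because $D_b\ge b^4$. For large $B$, therefore,

$$\mathbb E\Big[\int_s^\infty Z(t)\,dt\ \Big|\ \mathcal F_s\Big]\le\kappa\qquad\text{for all }s\ge t_0 .$$

Following Khas'minskii (1959), write $\Omega^r=r!\int_{t_1<\dots<t_r}\prod_iZ(t_i)\,dt_i$. Conditioning successively on $\mathcal F_{t_{r-1}},\dots,\mathcal F_{t_1},\mathcal F_{t_0}$ gives the claim. ∎

## Appendix B Proofs

**Proof of Theorem 1.** Apply Proposition 5 with $\gamma=\gamma_1$. Every occurring type $(j,s)$ has $a_{j,s}\ne0$, so there is a walk of exponent one from $j$ to $1$. Appending the best path from $1$ to $2$ shows that $\gamma_j\ge\gamma$. The matching thus links all but $2S_n$ of the extremes that have a type.

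By Proposition 3(a) with $S=S_n$, and by Proposition 3(c), with high probability

$$1-\hat\Lambda_{\mathbf X\to\mathbf Y}\le C\big(\rho^{\theta S_n/2}+K^{-\theta/3}+S_n/\ell^9\big).$$

Since $K\ge e^{S_n}$, the right side is $o(1/S_n)=o(\delta_n)$. ∎

**Proof of Theorem 2.** Fix $S$, and split the extremes linked by a matching at level $u$ into three groups.

1. Those of a type $(j,s)$ with $j\in\mathrm{An}$ and $s\le S$ number at most $(\sum_{j\in\mathrm{An}}w_j+o_P(1))N_u$, by Proposition 3(b).
2. Those of a type $(j,s)$ with $j\notin\mathrm{An}$ and $s\le S$ number $o_P(N_u)$. This is Proposition 4 with $\mathcal J=\{(j,\tau):j\notin\mathrm{An}\}$ and $\mathcal T=\{1,\dots,n\}$.
3. The remaining ones number at most $(C\rho^{\theta S/2}+o_P(1))N_u$, by Proposition 3(a).

These bounds are uniform over admissible levels and matchings. Divide by $k(u)=(w+o_P(1))N_u$ and let $S\to\infty$. The second assertion follows from (3). ∎

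**Proof of Theorem 3.** Take $\pi$ from Proposition 7, with $x_0=e^{t_0}$. In the model $\mathbb P_g$, let $\varepsilon_t^1\sim p$ and $\varepsilon_t^2\sim p_g$. By Proposition 6, this is an hNAAR model with the required tails.

The pairs $(X_t,Y_{t+1})$, $1\le t<n$, are iid. The two remaining observations $X_n$ and $Y_1$ have density $p$, and they are independent of each other and of these pairs. The same is true under $\mathbb P_0$. So in every model, the full sorted samples arise from those of the $n-1$ pairs by the same randomization, which cannot increase the $\chi^2$-divergence.

If $C_2\kappa<1$, Propositions 6 and 7 give

$$1+\chi^2\le\iint\mathbb E_0[\mathcal L_g\mathcal L_h]\,\pi(dg)\,\pi(dh)\le e^{C_2\xi}\,\mathbb E\,e^{C_2\Omega(g,h)}\le\frac{e^{C_2\xi}}{1-C_2\kappa}.$$

Choose first $\kappa$ small and then $t_0$ large. The right side is then at most $1+\delta$. ∎

**Proof of Consequence 1.** The left side of (1) decreases in $\gamma$, so the positive statements follow from Theorems 1 and 2.

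Suppose that (1) fails. Let $E_n$ be the event that a consistent rule reports that $\mathbf X$ causes $\mathbf Y$. Then $\mathbb P_0(E_n)\to0$, and $\mathbb P_g(E_n)\to1$ for every $g$. By Theorem 3 and the Cauchy–Schwarz inequality,

$$\int\mathbb P_g(E_n)\,\pi(dg)\le\sqrt{(1+\delta)\,\mathbb P_0(E_n)}\to0 .$$

By dominated convergence the left side tends to one, which is a contradiction. ∎

**Proof of Theorem 4.** In view of Theorem 2, only a lower bound is needed, and we may assume $\Lambda_{\mathbf X\to\mathbf Y}>0$. Apply Proposition 5 with $\gamma=\min\{\gamma_j:\ j\in\mathrm{An},\ w_j>0\}$. For fixed $S$, Proposition 3(b) and (c) then give

$$\hat\Lambda_{\mathbf X\to\mathbf Y}\ge\frac1w\sum_{j\in\mathrm{An}}\ \sum_{s\le S}w_{j,s}-o_P(1).$$

Let $S\to\infty$. ∎

**Proof of Theorem 5.** Suppose that the assertion fails. By Proposition 3(a) and (c), there are then a fixed type $(j,s)$ and a number $\delta>0$ such that the following event has probability at least $\delta$ for infinitely many $n$: some matching links at least $\delta N_u$ extremes $t$ of this type to times $t'$ with $|t-t'|>3L$. On this event, select one such matching and one such $t'$ for each of these $t$.

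Cut $\mathbb Z$ into blocks of length $L$. Colour each block red or blue by a fair coin, independently of everything else. Let $\mathcal J$ consist of the shocks in red blocks, and let $\mathcal T$ consist of the $t'\in\{1,\dots,n\}$ for which $t'-L,\dots,t'$ are all blue. Given the colouring, Proposition 4 applies to $\mathcal J$ and $\mathcal T$.

For a selected pair $(t,t')$, the interval $[t'-L,t']$ meets at most two blocks, and neither contains $t-s$. Given the series, the pair therefore satisfies $(j,t-s)\in\mathcal J$ and $t'\in\mathcal T$ with probability at least $1/8$.

The fraction of selected pairs with this property lies in $[0,1]$ and has conditional mean at least $1/8$. It thus exceeds $1/16$ with conditional probability at least $1/15$. Consequently, with probability at least $\delta/15$, some matching links to $\mathcal T$ more than $\delta N_u/16$ extremes of type $(j,s)$ whose shocks lie in $\mathcal J$. This contradicts Proposition 4. ∎

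## Bibliography

Arias-Castro, E., Donoho, D. L., Huo, X. and Tovey, C. A. (2005). Connect the dots: how many random points can a regular curve pass through? *Advances in Applied Probability* 37, 571–603.

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields* 131, 528–552.

Balabdaoui, F., Doss, C. R. and Durot, C. (2021). Unlinked monotone regression. *Journal of Machine Learning Research* 22.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Bodik, J., Paluš, M. and Pawlas, Z. (2024). Causality in extremes of time series. *Extremes* 27, 67–121. arXiv:2112.10858.

Bodik, J. and Pasche, O. C. (2024). Granger causality in extremes. arXiv:2407.09632.

Bücher, A. and Krali, M. (2026). Causal and conditional tail coefficients: asymptotics, inference and graph recovery. arXiv:2611.18225.

DeGroot, M. H., Feder, P. I. and Goel, P. K. (1971). Matchmaking. *Annals of Mathematical Statistics* 42, 578–593.

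Gnecco, N., Meinshausen, N., Peters, J. and Engelke, S. (2021). Causal discovery in heavy-tailed models. *Annals of Statistics* 49, 1755–1778.

Gong, S., Wu, Y. and Xu, J. (2026). The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186.

Granger, C. W. J. (1969). Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37, 424–438.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Khas'minskii, R. Z. (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications* 4, 309–318.

Leimenstoll, L. and Schienle, M. (2026). Identification and inference for causal effects in extremes under general conditions. arXiv:2608.22957.

Narayanan, A. and Shmatikov, V. (2008). Robust de-anonymization of large sparse datasets. *IEEE Symposium on Security and Privacy*, 111–125.

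Pasche, O. C., Chavez-Demoulin, V. and Davison, A. C. (2023). Causal modelling of heavy-tailed variables and confounders with application to river flow. *Extremes* 26, 573–594.

Quian Quiroga, R., Kreuz, T. and Grassberger, P. (2002). Event synchronization: a simple and fast method to measure synchronicity and time delay patterns. *Physical Review E* 66, 041904.

Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Information and Inference* 8, 691–717.

Routh, V. and Bai, S. (2026). Heavy tailed homogeneous structural causal models. arXiv:2604.04118.

Zanin, M. (2016). On causality of extreme events. *PeerJ* 4, e2111.
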